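\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,array}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\klin}{\kappa_{\mathrm{lin}}}
\newcommand{\kall}{\kappa_{\mathrm{all}}}
\newcommand{\Wg}{W_{\mathrm{gr}}}

\begin{document}

\title{The Social Welfare of Index Coding with Selfish Clients in Random Unicast Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In index coding with selfish clients, a server pays one unit per broadcast, and the social welfare is the delivered valuation minus this cost. The greedy truthful mechanism of Hsu, Hou, and Sprintson combines at most two data chunks at a time, and its guarantee compares it only with codes of that kind. We ask how much welfare a typical network offers when this restriction is lifted, and how much survives if the server must break even. We consider $n$ clients that want distinct chunks over a fixed finite field, hold $h$ random chunks each, and have independent valuations uniform on $[0,1]$.

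For $h\le c\ln n$, where $c>0$ depends on the field, the greedy mechanism is with high probability exactly optimal among all scalar-linear codes. For $h\le c\ln\ln n$, nonlinear codes over the field do no better. The expected welfare is $\mu(h)+o(1)$ for an explicit function $\mu(h)\sim e^h/h^2$, so it stays bounded for fixed $h$. For $\ln n\ll h\le n^{o(1)}$, the greedy mechanism and the best scalar-linear code both obtain $(\frac12+o(1))\,n\ln^2(h/\ln n)/\ln^2n$. Breaking even is asymptotically free in the second regime. In the first, as $h\to\infty$, it reduces the expected welfare to $e+o(1)$ times its square root. Our converse also shows that the minrank of the network is $n-(1+o(1))\,n\ln h/\ln n$ for $1\ll h\le n^{o(1)}$.
\end{abstract}

\section{Introduction}

A wireless server can save transmissions by exploiting what its clients have overheard. If $\ell$ clients form a cycle in which each holds the data chunk wanted by the next, then $\ell-1$ sums of two chunks satisfy all of them. Hsu, Hou, and Sprintson \cite{hhs} studied when such transmissions are worth their cost. Their clients have private valuations and private side information, and their server uses payments to elicit both. For clients that want distinct chunks, they proposed a greedy mechanism that repeatedly serves the most profitable cycle.

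Their approximation guarantees are relative to \emph{sparse} codes, which combine at most two chunks per transmission. No worst-case guarantee relative to all linear codes is possible for such a mechanism. For example, take three clients with valuation $1/2$, each holding the chunks wanted by the other two. No sparse code has positive welfare, whereas the sum of all three chunks has welfare $1/2$. Moreover, the payments need not cover the transmission cost, an issue left open in \cite{hhs}.

The simulations in \cite{hhs} use a random network. Each of $n$ clients holds $h$ random chunks, with $h=3$ or $h=6$, and has a valuation uniform on $[0,1]$. No client in this network justifies a transmission alone, so all welfare comes from coding. This paper asks: \emph{how much welfare does that network contain, and how much of it is lost by using sparse codes, by choosing them greedily, and by requiring the server to break even?}

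\subsection{Contributions}

We answer the question on both sides of a transition at $h=\Theta(\ln n)$, for a fixed field and $h\le n^{o(1)}$. Table~\ref{tab} summarizes the results.

First, sparsity and greed lose essentially nothing against scalar-linear codes. Below the transition, the greedy mechanism is with high probability exactly optimal. However, there is little welfare to collect. As $n\to\infty$, the optimal expected welfare of the \emph{whole network} converges to about $1.40$ for $h=3$ and $14.55$ for $h=6$, even with nonlinear codes. Above the transition, the welfare is nearly linear in $n$, and the greedy mechanism obtains a $1-o(1)$ fraction of it.

Second, we determine the best welfare of a truthful mechanism that breaks even in expectation. Below the transition, it is of the order of the square root of the optimum. Above it, a single posted price is asymptotically optimal and never runs a deficit.

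Third, these results rest on a new converse for linear index codes. It also determines, with the leading constant, how many transmissions scalar-linear coding saves on a sparse random digraph of growing degree.

\begin{table}[t]
\caption{Expected welfare with scalar-linear codes over a fixed field; $\sigma=\ln(h/\ln n)/\ln n$}
\label{tab}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{side information} & \textbf{optimum} & \textbf{greedy mechanism} & \textbf{best break-even mechanism}\\
\hline
fixed $h$ & $\mu(h)+o(1)$ & exactly optimal w.h.p. & $\nu(\theta_hh)/2+o(1)$ (Theorem~\ref{thm:budget})\\
\hline
$1\ll h\le c\ln n$ & $\sim e^h/h^2$ & exactly optimal w.h.p. & $\sim e^{1+h/2}/h$\\
\hline
$\ln n\ll h\le n^{o(1)}$ & $\sim\sigma^2n/2$ & $\sim\sigma^2n/2$ & $\sim\sigma^2n/2$\\
\hline
\end{tabular}
\end{table}

\subsection{Related works}

Index coding originates in \cite{bk}. The optimal scalar-linear length is the minrank of the side information graph \cite{bbjk}, and nonlinear codes can be much shorter \cite{ls}. The number of saved transmissions and its relation to cycle packing were studied in \cite{casl}. The saving can be close to $n$ even when there are no short cycles \cite{gr}, so a converse cannot rely on girth alone.

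The minrank of random graphs was studied in \cite{hl}. The closest result is by Golovnev, Regev, and Weinstein \cite{grw}, who found its order $\Theta(n\log(1/p)/\log n)$ for arc probability $p$; see \cite{abgmm} for arbitrary fields. At our densities this order is $\Theta(n)$, which leaves room for a saving, and a welfare, linear in $n$. From \cite{grw} we borrow the idea of passing to a principal submatrix and choosing a basis greedily. We apply it to the kernel and combine it with a count of the redundant rows. That count is in the spirit of the bound on the number of minimum cuts in \cite{ks} and of random pinning \cite{ceghr}.

Our treatment of the budget uses the virtual valuations of \cite{myerson} and the Lagrangian method of \cite{ms}. A cycle is a public project for its members, and such projects are known to be hard to finance when many members must contribute \cite{mp}. Here we quantify that effect against mechanisms that are free to choose their code.

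\section{System model}

\subsection{Network model}

Fix a prime power $q$. The server has chunks $d_1,\dots,d_n\in GF(q)$, and client $c_i$ wants $d_i$. Its side information is indexed by a uniformly random set $H_i\subseteq[n]\setminus\{i\}$ of size $h=h(n)\ge1$. Its valuation $v_i$ is uniform on $[0,1]$. All these choices are independent.

Let $\G$ be the digraph on $[n]$ with an arc $(i,j)$ for each $j\in H_i$. This is the dependency graph of \cite{hhs} with its arcs reversed. Let $\zeta_i=1-v_i$, and call $\zeta(S)=\sum_{i\in S}\zeta_i$ the \emph{cost} of a set or cycle $S$.

An event holds \emph{w.h.p.} if its probability tends to one as $n\to\infty$. It is \emph{very likely} if its probability is $1-O(n^{-2})$. Put $p=h/(n-1)$, so that $np\le2h$. We use three facts.
\begin{itemize}
\item Any $k$ given arcs are all present with probability at most $p^k$, with equality if their tails are distinct.
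\item $\Pr[\zeta(S)\le z]\le z^{|S|}/|S|!$ for $z\ge 0$, with equality for $z\le1$.
\item By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart}, it is very likely that
\begin{equation}
\bigl|\,|\{i:\zeta_i\le z\}|-nz\,\bigr|\le n^{2/3}\quad\text{for all }z\in[0,1].\label{eq:dkw}
\end{equation}
The $j$-th smallest cost is then at least $(j-n^{2/3})/n$, so
\begin{equation}
\zeta(S)\ge |S|^2/(2n)-n^{2/3}\quad\text{for all }S.\label{eq:cost}
\end{equation}
\end{itemize}

\subsection{Coding schemes}

A code of length $\eta$ is a map $GF(q)^n\to GF(q)^\eta$. It is \emph{scalar-linear}, or simply \emph{linear}, if the map is linear. It \emph{serves} $c_i$ if $d_i$ is a function of the codeword and the side information of $c_i$. Its social welfare is the total valuation of the served clients minus $\eta$.

The \emph{saving} $\kappa(S)$ is $|S|$ minus the shortest length of a code that serves all clients in $S$. We write $\klin$ when only linear codes are allowed and $\kall$ when all codes are allowed. In either case the optimal welfare is
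\begin{equation}
W^*=\max_{S\subseteq[n]}\ \bigl(\kappa(S)-\zeta(S)\bigr).\label{eq:opt}
\end{equation}

Chunks outside $S$ can be set to zero, so $\kappa(S)$ depends only on $\G[S]$. A matrix $M\in GF(q)^{S\times S}$ \emph{fits} $\G$ if it has unit diagonal and $M_{ij}=0$ for $j\notin H_i\cup\{i\}$. We use two results of \cite{bbjk}. First, $\klin(S)$ is the largest nullity of such a matrix; thus the minrank of $\G$ is $n-\klin([n])$. Second, the \emph{acyclic bound} states that $\kall(S)\le\tau(S)$, where $\tau(S)$ is the least number of vertices that meet all cycles of $\G[S]$.

\subsection{Incentive schemes}

Each client reports a valuation in $[0,1]$ and, as in \cite{hhs}, a subset of its side information. A mechanism maps the reports to a code and payments. It is \emph{truthful} if reporting the true valuation and the complete side information always maximizes a client's utility. It is \emph{individually rational} if that utility is nonnegative. For randomized mechanisms, utilities are taken in expectation.

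We use two mechanisms. Each selects disjoint cycles of the reported graph and serves a selected cycle $C$ with $|C|-1$ sparse transmissions, for welfare $1-\zeta(C)$. Ties are broken lexicographically by vertex set.

\textbf{Greedy mechanism with cutoff $\theta\in(0,1]$:} While the cheapest remaining cycle has cost at most $\theta$, select it and remove its vertices. Each served client pays its threshold, the infimum of the valuations with which it would be served.\footnote{To compute the threshold of $c_i$, run the rule without $c_i$. In each round, compare the cheapest available cycle through $i$ with the selected cycle, and after the last round compare it with $\theta$. Alg.~3 of \cite{hhs}, as printed, omits the last comparison.} For $\theta=1$, this is the coding scheme in Alg.~2 of \cite{hhs}, apart from uncoded transmissions that occur with probability zero. We denote its welfare by $\Wg$.

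\textbf{Posted-price mechanism with price $1-z$:} Keep only the clients that report a valuation of at least $1-z$. While their shortest remaining cycle has length at most $1/z$, select it and remove its vertices. Each served client pays $1-z$. A selected cycle pays $|C|(1-z)\ge|C|-1$, so there is never a deficit.

Both mechanisms run in polynomial time and are individually rational. They are also truthful. If $c_i$ reports a higher valuation or more side information, the cycles through $i$ only become more attractive or more numerous, and the other cycles are unaffected. The run is unchanged until a cycle through $i$ is selected, which happens no later than before. Thus $c_i$ faces a threshold that does not increase with its reported side information. Moreover, the chunk of an unserved client is never transmitted. These are the conditions of \cite[Theorem~1]{hhs}.

\subsection{Problem formulation}

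A mechanism \emph{breaks even} if it is truthful and individually rational, and its expected total payment is at least its expected number of transmissions. Let $B^*$ be the supremum of the expected welfare of such mechanisms. They may be randomized, may depend on $n$ and $h$, and need not be computationally efficient. We aim to determine $W^*$, $\Wg$, and $B^*$.

\section{Bounding the saving of a code}

By Eq.~\eqref{eq:opt}, we must bound the saving of all sets of clients simultaneously. A fitting matrix of nullity $k$ has $k$ rows that are implied by the others. We show that, after a cleanup, an implied row has very few possible supports: each entry has roughly $n^{o(1)}$ choices instead of $n$. Every arc used by an implied row is therefore an unlikely coincidence. The next theorem makes this precise.

\begin{theorem}\label{thm:converse}
Fix $\rho\in(0,1/10]$, let $n$ be sufficiently large in terms of $\rho$, and let $h\le n^\rho$ and $L=(1-7\rho)\ln n$. Let $\lambda,\alpha\ge0$ and $s_0\le n$, and put $\beta=1/\max\{1,\alpha L\}$. Suppose that
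\begin{equation}
qps_0\,e^{-L\lambda}\le1\qquad\text{and}\qquad120\,qh\beta\,e^{-L\lambda}\le1.\label{eq:cond}
\end{equation}
Then, with probability at least $1-2^{1-n^{1-\rho}}$, every set $S$ with $|S|\le s_0$ satisfies
\[
\klin(S)\le\lambda|S|+\alpha\zeta(S)+2n^{1-\rho}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

To remove the size restriction, fix $\epsilon\in(0,1/3)$ and put
\[
\lambda_0=\frac1L\max\Bigl\{0,\ \ln\frac{120qh}{\epsilon L}\Bigr\}.
\]
For each $s_0\in[n]$, take $\alpha=\epsilon$ and $\lambda=\lambda_0+\epsilon s_0/n$. Both conditions in Eq.~\eqref{eq:cond} hold, the first because $(s_0/n)e^{-\epsilon Ls_0/n}\le1/(\epsilon L)$. Using $s_0=|S|$ and Eq.~\eqref{eq:cost}, it is very likely that
\begin{equation}
\klin(S)\le\lambda_0|S|+3\epsilon\,\zeta(S)+3n^{1-\rho}\quad\text{for all }S.\label{eq:key}
\end{equation}

The next lemma supplies cycles that match this bound.

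\begin{lemma}\label{lem:cycles}
Let $h\le n^{o(1)}$ and fix $\epsilon>0$. Let $S$ be a set chosen independently of $\G$, with $p|S|\to\infty$. It is very likely that every $Y\subseteq S$ with $|Y|\ge\epsilon|S|$ contains a cycle of length at most $(1+o(1))\ln n/\ln(p|S|)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cycles}.
\end{proof}

These two results already have a consequence for the original index coding problem.

\begin{theorem}\label{thm:minrank}
If $h\to\infty$ and $h\le n^{o(1)}$, then w.h.p. the minrank of $\G$ over $GF(q)$ is
\[
n-(1+o(1))\,\frac{n\ln h}{\ln n},
\]
and disjoint cycles achieve a $1-o(1)$ fraction of the optimal linear saving.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:converse} with $\alpha=0$, $s_0=n$, and $\lambda=\ln(120qh)/L$. Since $\rho$ is arbitrary, $\klin([n])\le(1+o(1))n\ln h/\ln n$. Conversely, by Lemma~\ref{lem:cycles} with $S=[n]$, we can remove cycles of length at most $(1+o(1))\ln n/\ln h$ until fewer than $\epsilon n$ vertices remain. Each cycle saves one transmission, and $\epsilon$ is arbitrary.
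\end{proof}

For very small $h$, a cruder bound covers nonlinear codes too.

\begin{lemma}\label{lem:nonlinear}
If $h\le\ln n$, then it is very likely that $\kall(S)\le(q^h+4)\,n/\lfloor\log_qn\rfloor$ for all $S$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:nonlinear}.
\end{proof}

\section{Social welfare of the random network}

\subsection{Little side information: exact optimality}

Define
\[
\nu(x)=\sum_{\ell\ge2}\frac{x^\ell}{\ell\cdot\ell!},\qquad
\mu(x)=\sum_{\ell\ge2}\frac{x^\ell}{\ell\,(\ell+1)!}.
\]
As $x\to\infty$, both sums concentrate on $\ell\sim x$, so $\nu(x)\sim e^x/x$ and $\mu(x)\sim e^x/x^2$. We will see that $\nu(h)$ is asymptotically the expected number of cycles of cost at most one, and that $\mu(h)$ is their expected total welfare.

When $h$ is a small multiple of $\ln n$, the coefficient $\lambda_0$ in Eq.~\eqref{eq:key} vanishes, so no large set of clients is worth serving. In small sets, a first-moment argument shows that only cycles are profitable. We consider two cases:
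\begin{itemize}
\item[(L)] linear codes are allowed, and $h\le\ln n/(2400q)$;
\item[(N)] all codes are allowed, and $h\le\ln\ln n/(50q)$.
\end{itemize}
Every fixed $h$ satisfies both inequalities for large $n$.

\begin{theorem}\label{thm:little}
In cases (L) and (N), w.h.p. $\Wg=W^*$. Moreover, $\E\Wg$ and $\E W^*$ both equal $\mu(h)+o(1)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:little}.
\end{proof}

Thus, in these cases, the greedy mechanism w.h.p. attains the welfare of the VCG-based mechanism of \cite{hhs}, which is NP-hard to compute in the worst case.

\begin{remark}
The acyclic bound alone cannot give Theorem~\ref{thm:little}. Let $h\to\infty$ arbitrarily slowly, and let $S=\{i:\zeta_i\le1/4\}$. Lemma~\ref{lem:cycles} gives $\tau(S)\ge|S|/2$, while $\zeta(S)\le|S|/4$. Hence that bound permits a welfare linear in $n$.
\end{remark}

\subsection{Much side information: asymptotic optimality}

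Now let $h/\ln n\to\infty$, and put
\[
\sigma=\frac{\ln(h/\ln n)}{\ln n}.
\]
Eq.~\eqref{eq:key} says, up to small errors, that a linear code saves at most $\sigma$ per served client. Client $c_i$ then contributes at most $\max\{0,\sigma-\zeta_i\}$, which has mean $\sigma^2/2$. The next theorem shows that the greedy mechanism attains this amount.

\begin{theorem}\label{thm:much}
Suppose that linear codes are allowed, $h/\ln n\to\infty$, and $h\le n^{o(1)}$. Then $\Wg$ and $W^*$ both equal $(\frac12+o(1))\sigma^2n$, w.h.p. and in expectation.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:much}.
\end{proof}

\section{Mechanism design for a server that breaks even}

A truthful mechanism must leave some surplus to its clients. In expectation, a cycle $C$ contributes $1-\zeta(C)$ to the welfare but only $1-2\zeta(C)$ to the server's profit. For large $h$ below the transition, most profitable cycles have cost close to one, so the server loses money on them. To break even, it must lower the cutoff to about $1/2$, which halves the exponent in the number of cycles.

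To state the exact cutoff, note that $\mu(x)/\nu(x)$ is the mean of $1/(\ell+1)$ under weights proportional to $x^\ell/(\ell\cdot\ell!)$. It is therefore decreasing in $x$ and less than $1/3$. Hence there is a unique $\theta_h\in(1/2,3/4)$ with
\begin{equation}
\frac{\mu(\theta_hh)}{\nu(\theta_hh)}=1-\frac1{2\theta_h}.\label{eq:theta}
\end{equation}

\begin{theorem}\label{thm:budget}
The best break-even welfare is as follows.
\begin{enumerate}
\item In cases (L) and (N), $B^*=\frac12\nu(\theta_hh)+o(1)$. For large $n$, the greedy mechanism with cutoff $\theta_h-n^{-1/4}$ breaks even and attains this value. If also $h\to\infty$, then
\[
B^*=(1+o(1))\,\frac{e^{1+h/2}}{h}=(e+o(1))\sqrt{\E W^*}.
\]
\item Under the assumptions of Theorem~\ref{thm:much}, $B^*=(1-o(1))\,\E W^*$, and a posted-price mechanism attains this value.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:budget}.
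\end{proof}

\section{Concluding remarks}

This paper determined the welfare of the random network of \cite{hhs} in two regimes, with and without a budget constraint. In both, the restriction to sparse codes is harmless relative to scalar-linear codes. What limits the welfare is the amount of side information and, below the transition, the need to break even. The following cases remain open.
\begin{itemize}
\item Our theorems do not cover the window in which $h/\ln n$ is a constant larger than $1/(2400q)$, a value we did not optimize. Since $\nu(h)$ reaches $n^{1-o(1)}$ at $h=\ln n$, we conjecture that the transition occurs there.
\item Nonlinear codes are covered only in case (N), because Lemma~\ref{lem:nonlinear} takes a union bound over all decoders.
\item The field is fixed. We make no claim about fields or block lengths that grow with $n$.
\end{itemize}

\appendices

\section{Proof of Theorem \ref{thm:converse}}\label{app:converse}

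Put $\omega_i=\lambda+\alpha\zeta_i\ge0$ and $\omega(S)=\sum_{i\in S}\omega_i$. For a matrix $M$ indexed by $S$, let $A_i$ be the off-diagonal support of row $i$, and let $\Delta_i=|A_i|$. Among pairs $(S,M)$ such that $|S|\le s_0$ and $M$ fits $\G$, maximize
\[
\Phi(S,M)=\operatorname{nullity}(M)-\omega(S)-n^{-2\rho}\sum_{i\in S}\Delta_i .
\]
Choose a maximizer with the smallest $s=|S|$. The last term is at most $n^{1-\rho}$ in absolute value. Thus, if the conclusion of the theorem fails, then $s\ge\Phi>n^{1-\rho}$. We extract a certificate from such a maximizer and show that certificates are unlikely to occur.

\emph{1) Consequences of deleting clients.}
Let $V$ and $U$ be the right and left kernels of $M$. Let $x_j$ be the $j$-th coordinate functional on $V$. For $F\subseteq S$, let $r(F)$ be the rank of the coordinate functionals on $U$ indexed by $F$.

Delete the rows and columns in $F$. The vectors of $U$ that vanish on $F$ remain left kernel vectors, so the nullity drops by at most $r(F)$. Maximality of $\Phi$ gives
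\begin{equation}
r(F)\ge\omega(F)\quad\text{for all }F\subseteq S.\label{eq:rank}
\end{equation}
In particular, $\omega_i\le1$ on $S$. Also $\Delta_i\ge1$ for all $i\in S$. Otherwise $x_i=0$, and deleting $i$ would not decrease $\Phi$, contrary to the minimality of $s$.

\emph{2) Most rows are robust.}
For $R\subseteq S$, call a set $A$ \emph{$R$-dependent} if the family $(x_j)_{j\in A}$ is linearly dependent modulo $\operatorname{span}\{x_j:j\in R\}$. We claim that at most $n^{2\rho}|R|$ rows $i$ have an $R$-dependent support $A_i$.

Let $V_R$ be the subspace of $V$ that vanishes on $R$. Its codimension in $V$ is at most $|R|$. If $A_i$ is $R$-dependent, some nonzero vector supported on $A_i$ annihilates $V_R$. Add a multiple of this vector to row $i$ so as to cancel one entry. The diagonal is unchanged, and no new entry appears. Do this for all such rows, and then delete the rows and columns in $R$. The new matrix fits $\G$, and its kernel contains $V_R$. The nullity has dropped by at most $|R|$, while $\sum_i\Delta_i$ has dropped by at least the number of treated rows. Maximality of $\Phi$ proves the claim.

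Now let $R$ contain each element of $S$ independently with probability $n^{-4\rho}$. Call a set $A$ \emph{robust} if it is $R$-dependent with probability at most $1/2$. This notion depends only on $S$, $V$, and $A$. Call row $i$ robust if $A_i$ is robust. Taking expectations in the claim shows that at most $2sn^{-2\rho}$ rows are not robust.

\emph{3) Choosing the implied rows.}
Scan the robust rows in decreasing order of $\Delta_i$, and add $i$ to a set $I$ whenever this increases $r(I)$. Then
\begin{align}
\sum_{i\in I}\Delta_i&=\sum_{t\ge1}r\bigl(\{i\text{ robust}:\Delta_i\ge t\}\bigr)
\overset{(a)}{\ge}\sum_{i\text{ robust}}\omega_i\Delta_i
\overset{(b)}{\ge}\sum_{i\in S}\omega_i\Delta_i-\frac sL,\label{eq:heavy}
\end{align}
where (a) is from Eq.~\eqref{eq:rank}, and (b) holds because the other rows contribute at most $2sn^{-2\rho}h\le s/L$.

Since $r(I)=|I|$, for each $i\in I$ some vector of $U$ equals one at $i$ and vanishes on $I\setminus\{i\}$. Thus every row in $I$ is a combination of rows outside $I$. In particular, the rows outside $I$ determine $V$.

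\emph{4) There are few robust rows.}
Fix $S$, $V$, $i$, and $1\le\Delta\le h$. We count the row vectors that annihilate $V$, equal one at $i$, and have a robust off-diagonal support $A$ of size $\Delta$. The functionals indexed by a robust set are linearly independent, so $A$ determines the row.

For each such $A$, let $E_A$ be the event that $A\subseteq R$ and $A$ is not $(R\setminus A)$-dependent. These two conditions are independent, and the second has probability at least $1/2$ by robustness. Hence $\Pr[E_A]\ge n^{-4\rho\Delta}/2$.

The events $E_A$ are disjoint. Indeed, suppose that $E_A$ and $E_{A'}$ both hold and that $j\in A\setminus A'$. Subtracting the two rows gives a relation among functionals indexed by $A\cup A'\subseteq R$, with a nonzero coefficient at $j$. Then $A$ is $(R\setminus A)$-dependent, a contradiction. The number of rows is therefore at most
\begin{equation}
2n^{4\rho\Delta}\le\frac{(2n^{5\rho})^\Delta}{\Delta!}\le\frac{(se^{-L})^\Delta}{\Delta!},\label{eq:few}
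\end{equation}
where we used $\Delta!\le h^\Delta$ and $se^{-L}\ge n^{6\rho}$.

\emph{5) The union bound.}
A \emph{certificate} is a triple $(S,I,M)$ with the following properties, none of which involves $\G$ or the valuations:
\begin{itemize}
\item $n^{1-\rho}<s=|S|\le s_0$ and $I\subseteq S$;
\item $M$ has unit diagonal, and $1\le\Delta_i\le h$ for all $i\in S$;
\item each row in $I$ annihilates the common kernel $V$ of the rows outside $I$ and is robust for $V$.
\end{itemize}
A certificate \emph{occurs} if $M$ fits $\G$ and $\sum_{i\in S}\omega_i\Delta_i\le\sum_{i\in I}\Delta_i+s/L$. By Eq.~\eqref{eq:heavy}, some certificate occurs whenever the conclusion of the theorem fails.

For $\Delta\ge1$, we have $\E e^{-L\omega_i\Delta}\le\beta e^{-L\lambda\Delta}$. By independence and Markov's inequality, a certificate occurs with probability at most
\[
e^s\prod_{i\in I}e^{L\Delta_i}\prod_{i\in S}\beta\,(pe^{-L\lambda})^{\Delta_i}.
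\]
Fix $S$ and $I$, and put $y=qspe^{-L\lambda}\le1$. Sum first over the rows in $I$, given the other rows. Eq.~\eqref{eq:few} cancels the factors $e^{L\Delta_i}$. Then sum over the rows outside $I$, each of which has at most $(qs)^\Delta/\Delta!$ choices of size $\Delta$. Every row contributes a factor of at most $\beta(e^y-1)\le2\beta y$.

There are at most $(2en/s)^s$ pairs $(S,I)$. Hence the total for size $s$ is at most
\[
\bigl(4e^2qnp\,\beta e^{-L\lambda}\bigr)^s\le\bigl(60\,qh\beta e^{-L\lambda}\bigr)^s\le2^{-s}.
\]
Summing over $s>n^{1-\rho}$ completes the proof.

\section{Proof of Lemma \ref{lem:cycles}}\label{app:cycles}

Put $s=|S|$, $a=ps$, $t=\lceil20s\ln a/a\rceil$, and $b=\epsilon s/(8t)$. Then $1/p\le t=o(s)$ and $\ln b\sim\ln a$. Expose each $H_i$ in two rounds, with $\lfloor h/2\rfloor\ge h/3$ elements in the first round.

\emph{1) The first round gives short paths.}
For disjoint sets $A,A'\subseteq S$ of size $t$, the probability that there is no first-round arc from $A$ to $A'$ is at most $e^{-pt^2/3}\le a^{-6t}$. There are at most $(es/t)^{2t}\le a^{2t}$ such pairs. So it is very likely that every pair has such an arc, and we condition on a first round with this property.

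Fix $Y\subseteq S$ with $|Y|\ge\epsilon s$. We extract an expanding subgraph in the standard way (cf.\ \cite{kriv}). For $A\subseteq Y$, let $\Gamma(A)$ be the set of vertices in $Y\setminus A$ with a first-round arc into $A$. Let $X\subseteq Y$ be a maximal set with $|X|\le2t$ and $|\Gamma(X)|\le b|X|$. Then $|X|<t$, since otherwise $|\Gamma(X)|\ge|Y|-3t>2bt$. By maximality, every nonempty $A\subseteq Y\setminus X$ with $|A|\le t$ satisfies $|\Gamma(A)\setminus X|>b|A|$.

Put $m=\lceil\ln n/\ln b\rceil$. It follows that, for each $u\in Y\setminus X$, more than $t$ vertices reach $u$ within $m$ first-round steps inside $Y$. All but fewer than $t$ vertices of $Y$ then reach $u$ within $m+1$ steps. Let $Y_u$ be the set of these vertices other than $u$, so that $|Y_u|\ge|Y|/2$.

\emph{2) The second round closes a cycle.}
If $Y$ has no cycle of length at most $m+2$, then $H_u\cap Y_u=\emptyset$ for all $u\in Y\setminus X$. Given the first round, these events are independent, and each has probability at most $e^{-p|Y|/4}$. Since $|Y\setminus X|\ge|Y|/2$, they all hold with probability at most $e^{-\epsilon^2as/8}$. As $a\to\infty$, a union bound over the at most $2^s$ sets $Y$ succeeds. Finally, $m+2\sim\ln n/\ln a$ because $a\le n^{o(1)}$.

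\section{Proof of Lemma \ref{lem:nonlinear}}\label{app:nonlinear}

We pass to guessing strategies \cite{riis} and bound a high moment by the method of types. List each $H_i$ in a uniformly random order. A \emph{strategy} $f$ consists of functions $f_i:GF(q)^h\to GF(q)$ for $i\in[n]$. Let $N(f)$ be the number of vectors $x\in GF(q)^n$ with $x_i=f_i(x_{H_i})$ for all $i$.

Take a shortest code that serves $S$, and set the chunks outside $S$ to zero. Some codeword has at least $q^{\kall(S)}$ preimages. For $i\in S$, let $f_i$ be the decoder of $c_i$ for this codeword, and for $i\notin S$, let $f_i=0$. Then $N(f)\ge q^{\kall(S)}$.

Now fix $f$ and put $t=\lfloor\log_qn\rfloor$. The number $N(f)^t$ counts the arrays $X\in(GF(q)^t)^n$ with $X_i=f_i(X_{H_i})$ for all $i$, where $f_i$ acts coordinatewise. Let $T$ be the empirical distribution of $X_1,\dots,X_n$. Let $g_{i,T}$ be the distribution of $f_i$ applied to $h$ independent samples from $T$. Each ordered list $H_i$ has probability at most $(n-h)^{-h}$. Hence $X$ is counted with probability at most
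\[
(1-h/n)^{-hn}\prod_ig_{i,T}(X_i)\le e^{2h^2}\prod_ig_{i,T}(X_i).
\]
For fixed $T$, the product sums to at most one over all $X$. Since $q^t\le n$, there are at most $4^n$ distributions $T$. Thus $\E N(f)^t\le4^ne^{2h^2}$.

There are $q^{q^hn}$ strategies. For $k=(q^h+4)n/t$, the probability that one of them has $N(f)\ge q^k$ is at most $q^{q^hn-kt}\,4^ne^{2h^2}\le4^{-n}e^{2h^2}$.

\section{Proof of Theorem \ref{thm:little}}\label{app:little}

We prove slightly more, for use in Appendix~\ref{app:budget}. For $\theta\in(0,1]$, define
\[
Q(\theta)=\max_S\bigl(\theta\kappa(S)-\zeta(S)\bigr),\qquad
\Psi(\theta)=\sum_C\max\{0,\theta-\zeta(C)\},
\]
where $C$ ranges over all cycles of $\G$. Thus $W^*=Q(1)$.

\emph{1) Counting cheap cycles.}
The expected number of cycles of length $\ell\ge2$ is
\[
\frac{n(n-1)\cdots(n-\ell+1)\,p^\ell}{\ell}=\frac{h^\ell}{\ell}\bigl(1+O(\ell^2/n)\bigr),
\]
uniformly in $\ell$. Such a cycle has $\Pr[\zeta(C)\le\theta]=\theta^\ell/\ell!$ and $\E\max\{0,\theta-\zeta(C)\}=\theta^{\ell+1}/(\ell+1)!$. The errors sum to $O(he^h/n)$, so
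\begin{equation}
\E|\{C:\zeta(C)\le\theta\}|=\nu(\theta h)+O(n^{-1/2}),\qquad
\E\Psi(\theta)=\theta\mu(\theta h)+O(n^{-1/2}).\label{eq:count}
\end{equation}

Call a cycle \emph{cheap} if its cost is at most one. Suppose that a cheap cycle $C$ meets another cheap cycle. The latter contains a path that starts and ends on $C$, possibly at the same vertex, and uses no arc of $C$. Its $j\ge0$ interior vertices lie outside $C$ and have total cost at most one. Hence the expected number of cheap cycles that meet another one is at most
\begin{equation}
\sum_{\ell\ge2}\frac{(2h)^\ell}{\ell\cdot\ell!}\,\ell^2\sum_{j\ge0}\frac{p\,(2h)^j}{j!}\le2hp\,e^{4h}=O(n^{-1/2}).\label{eq:overlap}
\end{equation}
With cutoff $\theta$, the greedy mechanism selects every cycle of cost at most $\theta$ that meets no other cheap cycle. In particular, w.h.p. $\Wg=\Psi(1)$, and $\E\Wg=\mu(h)+O(n^{-1/2})$.

\emph{2) Large sets are unprofitable.}
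We claim that, for a suitable $\delta$ with $\delta h^2e^{30h}\to0$, it is very likely that
\begin{equation}
\kappa(S)\ge\zeta(S)\quad\text{implies}\quad|S|\le\delta n.\label{eq:small}
\end{equation}

In case (L), use Eq.~\eqref{eq:key} with $\rho=1/10$ and $\epsilon=1/6$. Then $\lambda_0=0$, so $\kappa(S)\ge\zeta(S)$ implies $\zeta(S)\le6n^{9/10}$. By Eq.~\eqref{eq:cost}, we can take $\delta=4n^{-1/20}$, while $e^{30h}\le n^{1/160}$.

In case (N), Lemma~\ref{lem:nonlinear} and Eq.~\eqref{eq:cost} give $\delta=O(\sqrt{q^h/\ln n})$, while $q^{h/2}e^{30h}\le(\ln n)^{1/3}$.

\emph{3) In small sets, only cycles are profitable.}
A \emph{tangle of excess $k\ge1$} is a subgraph of $\G$ with $s\le\delta n$ vertices, $s+k$ arcs, minimum out-degree at least one, and cost at most $k$. Let $Z$ be the sum of the excesses of all tangles. Choosing the vertices, one arc out of each vertex, and $k$ further arcs gives
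\begin{align*}
\E Z&\le\sum_{k\ge1}k\sum_{s\le\delta n}\frac{n^s}{s!}\,(sp)^s\,\frac{(s^2p)^k}{k!}\,\frac{k^s}{s!}\\
&\overset{(a)}{\le}\sum_{k\ge1}k\,(2\delta h)^k\sum_{s\ge0}\frac{(2e^2hk)^s}{s!}
\le\sum_{k\ge1}k\,\bigl(2\delta he^{30h}\bigr)^k=o(1/h),
\end{align*}
where (a) uses $s^s/s!\le e^s$, $s^k/k!\le e^s$, and $sp\le2\delta h$.

Suppose that Eq.~\eqref{eq:small} holds. A maximizer $S$ in $Q(\theta)$ has $\kappa(S)\ge\zeta(S)$, so $|S|\le\delta n$. By the acyclic bound,
\[
Q(\theta)\le\sum_K\bigl(\theta\tau(K)-\zeta(K)\bigr),
\]
where $K$ ranges over the strongly connected components of $\G[S]$. A single vertex contributes at most zero, and a cycle contributes $\theta-\zeta(K)$. Any other component has $|K|+k$ arcs for some $k\ge1$. Each of its cycles contains a vertex of out-degree at least two, and there are at most $k$ such vertices. Hence it contributes at most $k-\zeta(K)$, which is positive only if it is a tangle. Therefore
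\[
Q(\theta)\le\Psi(\theta)+Z.
\]
Since $Q(\theta)\le n$ always holds, we obtain, uniformly in $\theta$,
\begin{equation}
\E Q(\theta)\le\theta\mu(\theta h)+o(1/h).\label{eq:Q}
\end{equation}
Finally, $Z$ is an integer, so w.h.p. $Z=0$ and $W^*\le\Psi(1)=\Wg$. Together with $\Wg\le W^*$ and Eq.~\eqref{eq:Q} at $\theta=1$, this proves the theorem.

\section{Proof of Theorem \ref{thm:much}}\label{app:much}

Note that $\sigma\to0$ and that $\sigma\ge1/\ln n$ for large $n$. All estimates below are very likely for fixed $\epsilon$ and $\rho$. Since $0\le\Wg\le W^*\le n$, they also hold in expectation.

\emph{1) Upper bound.}
By Eqs.~\eqref{eq:opt}, \eqref{eq:key}, and \eqref{eq:cost},
\[
W^*\le\max_{s\ge0}\Bigl(\lambda_0s-(1-3\epsilon)\frac{s^2}{2n}\Bigr)+4n^{1-\rho}
=\frac{\lambda_0^2\,n}{2(1-3\epsilon)}+4n^{1-\rho}.
\]
Here $\lambda_0\sim\sigma/(1-7\rho)$. Since $\epsilon$ and $\rho$ are arbitrary, $W^*\le(\frac12+o(1))\sigma^2n$.

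\emph{2) Lower bound.}
Condition on valuations that satisfy Eq.~\eqref{eq:dkw}, and let $S=\{i:\zeta_i\le\sigma\}$. Then $|S|\sim\sigma n$. With $x=h/\ln n$, we have $p|S|\sim x\ln x$, so $\ln n/\ln(p|S|)\sim1/\sigma$. By Lemma~\ref{lem:cycles},
\begin{equation}
\text{every }Y\subseteq S\text{ with }|Y|\ge\epsilon|S|\text{ contains a cycle of length at most }(1+\epsilon)/\sigma.\label{eq:short}
\end{equation}

The greedy mechanism selects cycles in nondecreasing order of cost. For $\theta\in(0,1]$, let $X_\theta$ be the union of the selected cycles of cost at most $\theta$. No cycle of cost at most $\theta$ avoids $X_\theta$. By Eq.~\eqref{eq:short}, fewer than $\epsilon|S|$ clients with $\zeta_i\le\theta\sigma/(1+\epsilon)$ lie outside $X_\theta$. Hence, by Eq.~\eqref{eq:dkw}, $|X_\theta|\ge(\theta-3\epsilon)\sigma n$. It follows that
\[
\Wg\overset{(a)}{=}\int_0^1\frac{\zeta(X_\theta)}{\theta^2}\,d\theta
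\overset{(b)}{\ge}\frac{\sigma^2n}{2}\int_{3\epsilon}^1\Bigl(1-\frac{3\epsilon}{\theta}\Bigr)^2d\theta-\frac{n^{2/3}}{3\epsilon},
\]
where (a) sums the identity $1-\zeta(C)=\int_{\zeta(C)}^1\zeta(C)\,\theta^{-2}d\theta$ over the selected cycles, and (b) is from Eq.~\eqref{eq:cost}. The last integral tends to one as $\epsilon\to0$, so $\Wg\ge(\frac12-o(1))\sigma^2n$.

\section{Proof of Theorem \ref{thm:budget}}\label{app:budget}

\emph{1) The cutoff.}
Since $\mu(x)/\nu(x)\sim1/x$, Eq.~\eqref{eq:theta} gives $2\theta_h-1\sim2/h$ as $h\to\infty$. Thus $1/(2\theta_h-1)=O(h)$ over all $h\ge1$. Moreover, $\theta_hh=h/2+1+o(1)$ as $h\to\infty$, so
\[
\tfrac12\nu(\theta_hh)\sim e^{1+h/2}/h\sim e\sqrt{\mu(h)}.
\]
By Theorem~\ref{thm:little}, the last assertion of part 1 therefore follows from the first.

\emph{2) Upper bound in part 1.}
Myerson's payment identity \cite{myerson}, for a valuation uniform on $[0,1]$, states the following. In a truthful mechanism, the expected payment of $c_i$ equals $\E[(2v_i-1)\mathbf 1\{c_i\text{ is served}\}]$ minus its expected utility at valuation zero. We apply it conditionally on all side information and the other valuations.

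Consider a mechanism that breaks even. Let $S$ be the set of served clients, and let $k=|S|-\eta\le\kappa(S)$. The welfare is $k-\zeta(S)$. By the identity and individual rationality, the expected profit is at most $\E[k-2\zeta(S)]$, so this quantity is nonnegative. With $\theta=\theta_h$,
\begin{align*}
\E[k-\zeta(S)]&\le\E[k-\zeta(S)]+\frac{1-\theta}{2\theta-1}\,\E[k-2\zeta(S)]
=\frac{\E[\theta k-\zeta(S)]}{2\theta-1}\\
&\overset{(a)}{\le}\frac{\theta\mu(\theta h)+o(1/h)}{2\theta-1}
\overset{(b)}{=}\frac12\nu(\theta h)+o(1),
\end{align*}
where (a) is from Eq.~\eqref{eq:Q}, and (b) is from Eq.~\eqref{eq:theta} and step 1.

\emph{3) Lower bound in part 1.}
Use the greedy mechanism with cutoff $\theta=\theta_h-n^{-1/4}$. A client with valuation zero has zero utility. So the expected profit is exactly $\E\sum_C(1-2\zeta(C))$, summed over the selected cycles. Write $1-2\zeta(C)=2(\theta-\zeta(C))-(2\theta-1)$. By Eqs.~\eqref{eq:count} and \eqref{eq:overlap}, the expected profit is, up to $O(n^{-1/2})$,
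\[
2\theta\,\nu(\theta h)\Bigl(\frac{\mu(\theta h)}{\nu(\theta h)}-1+\frac1{2\theta}\Bigr)
\overset{(a)}{\ge}2\theta\,\nu(\theta h)\Bigl(\frac1{2\theta}-\frac1{2\theta_h}\Bigr)=\Omega(n^{-1/4}),
\]
where (a) uses Eq.~\eqref{eq:theta} and the monotonicity of $\mu/\nu$. Thus the mechanism breaks even for large $n$.

Since $1-\zeta(C)=\frac12+\frac12(1-2\zeta(C))$, its expected welfare is at least half the expected number of selected cycles, which is $\frac12\nu(\theta h)-O(n^{-1/2})$. Finally, $\nu(\theta_hh)-\nu(\theta h)\le he^hn^{-1/4}=o(1)$.

\emph{4) Part 2.}
Use the posted-price mechanism with $z=\sigma/(1+\epsilon)$. Every selected cycle has length at most $1/z$, so its welfare is at least $\sum_{i\in C}(z-\zeta_i)$. By Eq.~\eqref{eq:dkw}, the sum of $z-\zeta_i$ over all clients with $\zeta_i\le z$ is at least $z^2n/2-n^{2/3}$. By Eq.~\eqref{eq:short}, at most $(\epsilon+o(1))\sigma n$ of these clients are unserved, and each accounts for at most $z$.

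These estimates are very likely, and the welfare is never negative. Hence the expected welfare is at least $(\frac12-O(\epsilon)-o(1))\sigma^2n$. Let $\epsilon\to0$ sufficiently slowly. The claim follows from $B^*\le\E W^*$ and Theorem~\ref{thm:much}.

\end{document}
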